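# Extended Krylov projection always stabilizes the symmetric Riccati equation with one collocated input and output

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank approximate solutions of the algebraic Riccati equation are known to be stabilizing once they are accurate enough. We ask whether the approximation space alone can guarantee stability. Let the coefficient matrix be symmetric negative definite, with a single input and a collocated output. We prove that the Galerkin solution on every extended or polynomial Krylov subspace stabilizes the full system, whatever its residual, and that the resulting feedback loop is positive real. The proof identifies a polyhedral cone of stabilizing gains by means of an RC ladder realization. Examples show that the conclusion can fail for rational Krylov subspaces, for nonsymmetric matrices, without collocation, and with two inputs. It can also fail for the second iterate of the projected Newton-Kleinman method with suitable forcing terms, which disproves a stability theorem stated for that method. For the problems covered by our theorem, a test involving only projected data makes a variant of the method safe.

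## 1. Introduction

We consider the algebraic Riccati equation
$$
\mathcal R(X):=AX+XA^T-XBB^TX+C^TC=0,\tag{1}
$$
with a large stable matrix $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times p}$ and $C\in\mathbb R^{q\times n}$. A matrix $X$ is called *stabilizing* if $A-XBB^T$ is stable. The stabilizing solution of (1) gives the optimal feedback of a linear-quadratic control problem. Large-scale solvers replace it by a low-rank approximation; see [3] for a comparison. Such an approximation is useful for control only if it is stabilizing too.

Projection methods [7, 15] look for the approximation in the extended Krylov subspace [5]
$$
\mathbf{EK}_m=\operatorname{Range}[A^{-m}C^T,\dots,A^{-1}C^T,C^T,\dots,A^{m-1}C^T],
$$
or in the rational Krylov subspace
$$
\mathbf K_m(\mathbf s)=\operatorname{Range}\Big[C^T,(A-s_2I)^{-1}C^T,\dots,\prod_{j=2}^m(A-s_jI)^{-1}C^T\Big].
$$
Palitta's projected Newton-Kleinman method [12] carries out Kleinman's iteration [10] inside one growing space of either kind.

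The stability guarantees known to us all rest on accuracy. Simoncini [15, Corollary 4.3] shows that an approximation is stabilizing if its error is small relative to the conditioning of the closed-loop Lyapunov operator. Zhang, Fan and Chu [20] study the properties inherited by the projected equation, together with perturbation results in terms of residuals. See also [17] for feedback based on proper orthogonal decomposition and [19] for a posteriori checks. Su and Craig [16] observed that Krylov models remove the direct coupling of actuators and sensors to the neglected states, but a dynamic coupling remains. Finally, a theorem in [12, Section 4] asserts that the projected Newton-Kleinman iterates are stabilizing under a relation between $B$ and $C$ and a bound on the inner residuals.

That theorem is illustrated in [12, Figure 2] with a symmetric $A$, $B=C^T$, $p=1$ and the space $\mathbf{EK}_m$. In this experiment the closed loop is stable from the first step on. This suggests a question: *can the space alone, with no accuracy at all, force stability?* We answer it as follows.

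- If $A=A^T<0$, $p=q=1$ and $C^T$ is a multiple of $B$, the Galerkin solution on $\mathbf{EK}_m$ is stabilizing for every $m$. It keeps the gain and phase margins of the exact regulator, and its feedback is exactly optimal for the full system with a different output (Theorem 1 and Corollary 7).
- In the same class of problems, the projected Newton-Kleinman method can stop at a destabilizing iterate (Theorem 9). Thus it is plain projection that carries the guarantee, and the theorem in [12, Section 4] does not hold as stated.
- Theorem 1 becomes false if symmetry, collocation or the single input is given up, or if $\mathbf{EK}_m$ is replaced by $\mathbf K_m(\mathbf s)$.

Theorem 1 differs from the familiar fact that Galerkin projection preserves passivity. That fact concerns the reduced plant, whereas our loop consists of the reduced gain and the *full* plant.

Section 2 recalls the two methods. Section 3 proves the main theorem, and section 4 deals with the Newton iterates. Section 5 collects the examples that delimit the result, and section 6 concludes. The proof of Theorem 9 is in the Appendix.

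We write $A<0$ if $A+A^T$ is negative definite. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $[x;y]$ denotes vertical concatenation. The notation $f\asymp g$ means that $|f/g|$ is bounded above and bounded away from zero. Exact arithmetic is assumed throughout.

## 2. Galerkin projection and the projected Newton-Kleinman method

Let $A<0$ and let the columns of $V$ be an orthonormal basis of a subspace $\mathcal K$. The *Galerkin solution* on $\mathcal K$ is $X_{\mathcal K}=VYV^T$, where $Y$ is the stabilizing solution of $V^T\mathcal R(VYV^T)V=0$. Since $V^TAV$ is stable, $Y$ exists, is positive semidefinite, and depends continuously on the projected data [11].

For $p=1$ we call $w=XB$ the *gain* of $X$, and
$$
\Lambda_w(s)=B^T(sI-A)^{-1}w
$$
its *loop function*. We have
$$
\det(sI-A+\tau wB^T)=\det(sI-A)\,(1+\tau\Lambda_w(s)).\tag{2}
$$
We say that $w$ is *passive* if $\operatorname{Re}\Lambda_w(s)\ge0$ whenever $\operatorname{Re}s\ge0$. By the minimum principle it suffices to check this on the imaginary axis. By (2), a passive gain makes $A-\tau wB^T$ stable for all $\tau$ with $\operatorname{Re}\tau>0$.

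Now let $A=A^T<0$, $p=q=1$ and $C^T=\gamma B\neq0$. Replacing $B$ by $|\gamma|^{1/2}B$ and $X$ by $X/|\gamma|$ leaves $XBB^T$ and the loop function unchanged, and reduces the problem to the case $\gamma=1$. We then write
$$
S=-A,\qquad b=B=C^T,\qquad H=V^TSV,\qquad \hat b=V^Tb .
$$

A Newton-Kleinman step from a gain $w$ solves
$$
(S+wb^T)\widetilde X+\widetilde X(S+bw^T)=bb^T+ww^T.\tag{3}
$$
The method PNK_EK [12, Algorithm 3] starts from $X_0=0$. For $m=1,2,\dots$ it computes the Galerkin approximation $\widetilde X$ to (3) on $\mathbf{EK}_m$, where $w=X_kb$ is the gain of the current iterate. Let $L_{k+1}$ be the right-hand side of (3) minus the left-hand side, and let $\eta_k\in(0,1)$ be a forcing term. If $\|L_{k+1}\|_F\le\eta_k\|\mathcal R(X_k)\|_F$, the step is accepted and
$$
X_{k+1}=X_k+\lambda_k(\widetilde X-X_k).
$$
With $\widetilde w=\widetilde Xb$, the step size $\lambda_k$ minimizes over $(0,2]$ the Frobenius norm of
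$$
\mathcal R\big(X_k+\lambda(\widetilde X-X_k)\big)=(1-\lambda)\mathcal R(X_k)+\lambda L_{k+1}-\lambda^2(\widetilde w-w)(\widetilde w-w)^T.\tag{4}
$$
The method stops when $\|\mathcal R(X_{k+1})\|_F<\mathrm{tol}\cdot\|b\|^2$.

We will need the projection of (3) in coordinates. Choose $V$ so that $H=\operatorname{diag}(\theta_i)$, and let $w_i,\widetilde w_i$ be the coordinates of $w,\widetilde w\in\mathcal K$ in this Ritz basis. Put
$$
G(s)=\sum_i\frac{\hat b_i^2}{s+\theta_i},\qquad F(s)=1+\sum_i\frac{\hat b_iw_i}{s+\theta_i},\qquad \widetilde F(s)=1+\sum_i\frac{\hat b_i\widetilde w_i}{s+\theta_i}.
$$
Then $\widetilde X=VYV^T$ with
$$
Y_{ij}=\frac{\hat b_i\hat b_j+w_iw_j-w_i\widetilde w_j-\widetilde w_iw_j}{\theta_i+\theta_j}.\tag{5}
$$
Multiplying by $\hat b_j$ and summing over $j$ gives
$$
\widetilde w_iF(\theta_i)+w_i\widetilde F(\theta_i)=w_iF(\theta_i)+\hat b_iG(\theta_i).\tag{6}
$$
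The Galerkin solution of (1) satisfies (5) and (6) with $\widetilde w=w$.

## 3. Stability without accuracy

For integers $\mu,\nu\ge0$ with $\mu+\nu\ge1$ define
$$
\mathcal L_{\mu,\nu}(A,B)=\operatorname{span}\{A^jB:\ -\nu\le j\le\mu-1\}.
$$
The choice $\mu=\nu=m$ gives the extended Krylov subspace, and $\nu=0$ gives the polynomial one.

**Theorem 1.** *Let $A=A^T<0$, $p=q=1$ and $C^T=\gamma B\ne0$. For every $\mathcal K=\mathcal L_{\mu,\nu}(A,B)$ the gain $X_{\mathcal K}B$ is passive. In particular, $A-\tau X_{\mathcal K}BB^T$ is stable for every $\tau\in\mathbb C$ with $\operatorname{Re}\tau>0$.*

We first write the gain as a positive combination of Galerkin solutions of shifted linear systems. We then construct a convex cone that contains these solutions and consists of passive gains.

The smallest $S$-invariant subspace containing $b$ contains $\mathcal K$ and determines the loop function. We restrict $S$ to it. Hence we may assume that $b$ is a cyclic vector of $S$ and that $\mu+\nu\le n$.

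### 3.1. The Galerkin gain

For $t>0$ let $x_t=V(tI+H)^{-1}\hat b$, the Galerkin approximation on $\mathcal K$ to $(tI+S)^{-1}b$. The next lemma holds for every subspace with $\hat b\neq0$. Its proof is the classical symmetric root locus argument, based on Kalman's return difference identity [9].

**Lemma 2.** *There are finitely many numbers $r_j>0$ and $t_j>0$ such that $X_{\mathcal K}b=\sum_jr_jx_{t_j}$ and $\sum_jr_j=\|\hat b\|^2$. The $t_j$ are eigenvalues of $H+Y\hat b\hat b^T$.*

*Proof.* The matrix $Y$ is supported on the smallest $H$-invariant subspace containing $\hat b$. We may therefore assume that $\theta_1<\dots<\theta_N$ and that all $\hat b_i\ne0$. By (6), $w_iF(\theta_i)=\hat b_iG(\theta_i)$.

With $\hat w=Y\hat b$, the projected equation reads
$$(sI+H)Y+Y(-sI+H)=\hat b\hat b^T-\hat w\hat w^T.$$
Multiplying by $\hat b^T(sI+H)^{-1}$ on the left and by $(-sI+H)^{-1}\hat b$ on the right yields
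$$
F(s)F(-s)=1+G(s)G(-s).\tag{7}
$$
For $j<N$ the function $t\mapsto G(-t)$ has a zero $z_j\in(\theta_j,\theta_{j+1})$. Put $z_N=\infty$. On $(\theta_j,z_j)$ the function $1+G(t)G(-t)$ runs from $-\infty$ to $1$, so it has a zero $t_j$ there. The numbers $\pm t_j$ account for all $2N$ zeros of (7).

Since $F(s)=\det(sI+H+\hat w\hat b^T)/\det(sI+H)$ has its zeros in the left half-plane, these zeros are the $-t_j$. Therefore
$$
\frac{G(s)}{F(s)}=\|\hat b\|^2\,\frac{\prod_{j<N}(s+z_j)}{\prod_{j\le N}(s+t_j)}=\sum_j\frac{r_j}{s+t_j}.
$$
The residues are positive because $t_1<z_1<t_2<\dots<t_N$. Evaluation at $s=\theta_i$ gives the claim. ∎

### 3.2. Ladder coordinates

The next lemma is Cauer's ladder synthesis [4], written for a pair of quadratic forms. Links between ladders, Stieltjes continued fractions, Lanczos approximation and two-point Padé approximation are well known; see [1, 6, 8]. We include the short proofs of what we need.

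Fix a partition $\{1,\dots,n\}=\mathcal I_\infty\cup\mathcal I_0$.

**Lemma 3.** *There are linear coordinates $v\mapsto(v_1,\dots,v_n)$ on $\mathbb R^n$ with $v_1=b^Tv$, and numbers $c_j,d_j>0$, such that*
$$
\begin{aligned}
M(v,u):=v^Tu&=\sum_{j\in\mathcal I_\infty}c_jv_ju_j+\sum_{j\in\mathcal I_0}d_j\,\Delta v_j\,\Delta u_j,\\
K(v,u):=v^TSu&=\sum_{j\in\mathcal I_\infty}d_j\,\Delta v_j\,\Delta u_j+\sum_{j\in\mathcal I_0}c_jv_ju_j .
\end{aligned}\tag{8}
$$
*Here $\Delta v_j=v_j-v_{j+1}$ and $v_{n+1}=0$.*

*Proof.* We use induction on $n$. The claim is proved for any two inner products $M,K$ and any functional $\ell_1$ that vanishes on no eigenvector of the pencil $(K,M)$. As $b$ is cyclic, $\ell_1(v)=b^Tv$ has this property. The roles of $M$ and $K$ are symmetric, so let $1\in\mathcal I_\infty$.

Choose $f$ with $\ell_1(f)=1$ and $M(f,\cdot)=c_1\ell_1$, so that $c_1=M(f,f)$. Put $d_1=K(f,f)$ and $\ell_2=\ell_1-K(f,\cdot)/d_1$. Then $\ell_2(f)=0$. By the Cauchy-Schwarz inequality, the forms
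$$
M'=M-c_1\ell_1^2,\qquad K'=K-d_1(\ell_1-\ell_2)^2
$$
are positive semidefinite with kernel $\operatorname{span}\{f\}$. If $n=1$ we are done.

Otherwise $M',K',\ell_2$ descend to the quotient by $f$. Suppose that $\ell_2$ vanished on an eigenvector of $(K',M')$. Its representative with $\ell_1=0$ would be an eigenvector of $(K,M)$, which is excluded. So the induction hypothesis applies, and we set $v_j=\ell_j(v)$. ∎

In the rest of this section, subscripts on vectors refer to these coordinates. The $v_j$ are the node voltages of a ladder. A stage $j\in\mathcal I_\infty$ is a shunt capacitor followed by a series resistor, and a stage $j\in\mathcal I_0$ is a shunt resistor followed by a series capacitor.

Let $u=(sI+S)^{-1}b$, so that $sM(v,u)+K(v,u)=v_1$ for all $v$. Comparing coefficients gives Kirchhoff's equations for currents $h_1=1,h_2,\dots,h_{n+1}$:
$$
\begin{aligned}
h_{j+1}&=d_j\Delta u_j,& h_j&=h_{j+1}+sc_ju_j&&(j\in\mathcal I_\infty),\\
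h_{j+1}&=sd_j\Delta u_j,& h_j&=h_{j+1}+c_ju_j&&(j\in\mathcal I_0).
\end{aligned}\tag{9}
$$
Let $M_j$ and $K_j$ be the parts of the sums (8) with indices at least $j$, extended bilinearly to complex vectors. For $j\le n$ both are positive definite in the variables $v_j,\dots,v_n$. By (9), the term of index $i$ in $sM_j+K_j$ equals $v_ih_i-v_{i+1}h_{i+1}$. Hence
$$
sM_j(v,u)+K_j(v,u)=v_jh_j\qquad\text{for all }v\text{ and }1\le j\le n+1 .\tag{10}
$$

**Lemma 4.** *If $\{1,\dots,N\}$ contains $\mu$ indices of $\mathcal I_\infty$ and $\nu$ indices of $\mathcal I_0$, then*
$$\mathcal L_{\mu,\nu}(S,b)=\{v:\ v_j=0\text{ for }j>N\}.$$

*Proof.* By (10) and positive definiteness, $u_j=Z_j(s)h_j$ for $j\le n$, where $Z_j(0)>0$ and $sZ_j(s)$ has a positive limit as $s\to\infty$. By (9), for $j<n$,
$$
\frac{u_j}{u_{j+1}}=1+\frac1{d_jZ_{j+1}}\quad(j\in\mathcal I_\infty),\qquad
\frac{u_j}{u_{j+1}}=1+\frac1{sd_jZ_{j+1}}\quad(j\in\mathcal I_0).
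$$
So $u_{j+1}/u_j$ is bounded at $0$ and at $\infty$. It vanishes at $\infty$ in the first case and at $0$ in the second. For $j>N$ we obtain $u_j=O(s^{-\mu-1})$ at $\infty$ and $u_j=O(s^\nu)$ at $0$.

Expanding $(sI+S)^{-1}b$ at these two points shows that $(S^ib)_j=0$ for $-\nu\le i\le\mu-1$. This proves one inclusion, and both spaces have dimension $N$. ∎

The vector $f$ in the proof of Lemma 3 lies in this subspace, and the same holds for the vectors used at stages $2,\dots,N$ in the respective quotients. Hence the first $N$ stages can be computed from the projected pair $(H,\hat b)$ alone.

### 3.3. A cone of passive gains

For $w\in\mathbb R^n$ set $\rho_{n+1}=\kappa_{n+1}=0$ and
$$
\begin{aligned}
\rho_j&=d_j\Delta w_j,&\kappa_j&=\kappa_{j+1}+c_jw_j&&(j\in\mathcal I_\infty),\\
\kappa_j&=d_j\Delta w_j,&\rho_j&=\rho_{j+1}+c_jw_j&&(j\in\mathcal I_0).
\end{aligned}
$$
Let $\mathcal C$ be the convex cone defined by the $n$ linear inequalities
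$$
\rho_j\ge\rho_{j+1}\quad(j\in\mathcal I_\infty),\qquad \kappa_j\ge\kappa_{j+1}\quad(j\in\mathcal I_0).\tag{11}
$$
For $w\in\mathcal C$, backward induction shows that the three sequences $w_j,\rho_j,\kappa_j$ are nonnegative and nonincreasing.

If $\mathcal I_0$ is empty, $\mathcal C$ consists of the decreasing voltage profiles that are convex as functions of the accumulated resistance. The following result may thus be compared with Pólya's criterion for the positivity of a cosine transform [14].

**Proposition 5.** *Every $w\in\mathcal C$ is passive.*

*Proof.* Let $s=i\omega$ with real $\omega\ne0$. Put
$$P_j=M_j(w,u),\qquad Q_j=K_j(w,u),\qquad h_j'=h_j/s.$$
Taking $v=\bar u$ in (10) gives
$$
\operatorname{Re}(\bar u_jh_j)\ge0,\qquad\operatorname{Re}(\bar u_jh_j')\ge0.\tag{12}
$$
Taking $v=w$ gives $sP_j+Q_j=w_jh_j$. We multiply this by $\bar h_j/s$ and take real parts to obtain
$$
\Gamma_j:=\operatorname{Re}(P_j\bar h_j)=\operatorname{Re}(Q_j\overline{h_j'}).
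$$
We prove by backward induction that
$$
|Q_j-\rho_ju_j|\le\rho_j|u_j|,\qquad |P_j-\kappa_ju_j|\le\kappa_j|u_j|,\qquad\Gamma_j\ge0.\tag{13}
$$
For $j=n+1$ all terms vanish. Assume (13) for $j+1$, and let $j\in\mathcal I_\infty$. Then
$$
u_j=u_{j+1}+h_{j+1}/d_j,\qquad h_j'=h_{j+1}'+c_ju_j,
$$
$$
Q_j=Q_{j+1}+\rho_j\Delta u_j,\qquad P_j=P_{j+1}+c_jw_ju_j .
$$

*First inequality.* By (12), $|u_j|\ge|u_{j+1}|$. Since $\rho_j\ge\rho_{j+1}$,
$$
|Q_j-\rho_ju_j|=|Q_{j+1}-\rho_ju_{j+1}|\le\rho_{j+1}|u_{j+1}|+(\rho_j-\rho_{j+1})|u_{j+1}|\le\rho_j|u_j| .
$$
In particular, $\operatorname{Re}(Q_j\bar u_j)\ge0$.

*Second inequality.* We square the second inequality for $j+1$ and use $\operatorname{Re}(P_{j+1}\overline{\Delta u_j})=\Gamma_{j+1}/d_j\ge0$:
$$
|P_{j+1}|^2\le2\kappa_{j+1}\operatorname{Re}(P_{j+1}\bar u_{j+1})\le2\kappa_{j+1}\operatorname{Re}(P_{j+1}\bar u_j).
$$
Therefore
$$|P_j-\kappa_ju_j|=|P_{j+1}-\kappa_{j+1}u_j|\le\kappa_{j+1}|u_j|\le\kappa_j|u_j|.$$

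*Third inequality.* The difference $Q_j-Q_{j+1}$ is a real multiple of $h_{j+1}$, and $\operatorname{Re}(h_{j+1}\overline{h_{j+1}'})=0$. Hence
$$
\Gamma_j=\operatorname{Re}(Q_j\overline{h_{j+1}'})+c_j\operatorname{Re}(Q_j\bar u_j)=\Gamma_{j+1}+c_j\operatorname{Re}(Q_j\bar u_j)\ge0 .
$$

For $j\in\mathcal I_0$ the four recurrences hold with $(P,\kappa,h)$ and $(Q,\rho,h')$ interchanged. This interchange preserves (12), (13) and $\Gamma_j$, so the same argument applies.

Finally, $h_1=1$ and $P_1=w^T(sI+S)^{-1}b$. Thus $\operatorname{Re}\Lambda_w(i\omega)=\Gamma_1\ge0$. The case $\omega=0$ follows by continuity. ∎

**Lemma 6.** *Let $\mathcal K=\{v:v_j=0\text{ for }j>N\}$ and $t>0$. Then $x_t\in\mathcal C$, and the inequalities (11) with $j\le N$ are strict.*

*Proof.* For $w=x_t$ the inequalities with $j>N$ read $0\ge0$. The Galerkin condition says that $w$ satisfies (9) for $j\le N$, with $s=t$, $h_1=1$ and $w_{N+1}=0$. Solving (9) backwards shows that all $w_j$ and $h_j$ with $j\le N$ are positive multiples of $h_{N+1}$. As $h_1=1$, they are all positive.

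We claim that $\rho_j<h_j$ and $t\kappa_j<h_j$ for $j\le N+1$. This is clear for $j=N+1$. Assume it for $j+1$.

If $j\in\mathcal I_\infty$, then $\rho_j=h_{j+1}$. Hence $\rho_{j+1}<\rho_j<h_j$, while $h_j-t\kappa_j=h_{j+1}-t\kappa_{j+1}>0$.

If $j\in\mathcal I_0$, then $t\kappa_j=h_{j+1}$. Hence $t\kappa_{j+1}<t\kappa_j<h_j$, while $h_j-\rho_j=h_{j+1}-\rho_{j+1}>0$.

This proves the claim together with the strict inequalities. ∎

*Proof of Theorem 1.* Put $N=\mu+\nu$ and choose a partition as in Lemma 4. By Lemmas 2 and 6, $X_{\mathcal K}b\in\mathcal C$. Now apply Proposition 5. ∎

### 3.4. Consequences

For a stabilizing gain $w$, let $J(w)=\int_0^\infty\big((Cx)^2+(w^Tx)^2\big)\,dt$ be the cost of the impulse response $\dot x=(A-Bw^T)x$, $x(0)=B$.

**Corollary 7.** *Under the assumptions of Theorem 1, let $w=X_{\mathcal K}B$ and let $w_*$ be the gain of the stabilizing solution of (1).*

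*(i) There is $\widehat C\in\mathbb R^{1\times n}$ such that $w$ is the gain of the stabilizing solution of (1) with $C$ replaced by $\widehat C$.*

*(ii) If $A\Pi+\Pi A+BB^T=0$, then $0\le J(w)-J(w_*)\le(w-w_*)^T\Pi(w-w_*)$.*

*Proof.* Passivity gives $|1+\Lambda_w(i\omega)|\ge1$. Part (i) then follows by Kalman's inverse optimality argument [9], which we recall. We may assume that $B$ is cyclic. By the Fejér-Riesz theorem, $|1+\Lambda_w(i\omega)|^2-1=|\widehat C(i\omega I-A)^{-1}B|^2$ for some real $\widehat C$. Let $\widehat w$ be the optimal gain for $\widehat C$. The return difference identity gives $|1+\Lambda_{\widehat w}|=|1+\Lambda_w|$ on the imaginary axis. Both functions equal $1$ at infinity and have no zeros or poles in the closed right half-plane. So they coincide, and $\widehat w=w$.

For (ii), completing the square gives $J(w)-J(w_*)=\int_0^\infty((w-w_*)^Tx)^2\,dt$. The Laplace transform of $x$ is $(sI-A)^{-1}B/(1+\Lambda_w(s))$. The bound follows from Plancherel's theorem. ∎

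Under two-sided projection [2], symmetry is needed only up to similarity.

**Corollary 8.** *Let $A$ be stable, $p=q=1$ and $B\neq0$. Suppose that $AE=EA^T$ and $C^T=EB$ for some $E=E^T>0$. Then $\mathcal L_{\mu,\nu}(A,C^T)$ and $\mathcal L_{\mu,\nu}(A^T,B)$ have bases $V$ and $W$ with $W^TV=I$. The equation $W^T\mathcal R(VYV^T)W=0$ has a stabilizing solution $Y$, and the gain of $VYV^T$ is passive.*

*Proof.* The matrix $A_0=E^{-1/2}AE^{1/2}$ is symmetric negative definite. Put $b=E^{1/2}B$, and let $V_0$ be an orthonormal basis of $\mathcal L_{\mu,\nu}(A_0,b)$. With $V=E^{1/2}V_0$ and $W=E^{-1/2}V_0$, the projected equation and the loop function are those of Theorem 1 for $(A_0,b)$. Other biorthogonal bases give the same matrix $VYV^T$. ∎

This covers symmetric collocated problems with a mass matrix. By a theorem of Willems [18] (see [13, Theorem 1]), it also covers every stable minimal realization of a completely monotone scalar impulse response. The matrix $E$ need not be known.

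## 4. The Newton iterates

### 4.1. Failure of the second iterate

For $w=0$, equation (6) gives $\widetilde w=\sum_j\hat b_j^2x_{\theta_j}\in\mathcal C$. In the setting of Theorem 1, the first iterate of PNK_EK is therefore stabilizing for every forcing term and every positive step size. The second need not be.

**Theorem 9.** *For every $\mathrm{tol}\in(0,1/5)$ there are a diagonal matrix $A<0$ of order $7$, a vector $B=C^T$ and forcing terms $\eta_0,\eta_1\in(0,1/2)$ with the following properties. PNK_EK with exact line search accepts $X_1$ at $m=1$, accepts $X_2$ at $m=3$, and stops there. The matrix $A-X_2BB^T$ has an eigenvalue with positive real part.*

The proof is in the Appendix. It chooses $\eta_1$ in dependence on the data, as the algorithm permits. We make no claim about any particular fixed forcing sequence.

The theorem in [12, Section 4] assumes $A<0$, $\operatorname{Ker}(C^TC)\subseteq\operatorname{Ker}(BB^T)$ and $\|L_{k+1}\|_F\le\sigma_q^2(C)$, where $\sigma_q(C)$ is the smallest singular value of $C$. It concludes that $A-X_{k+1}BB^T$ is stable. These assumptions hold in Theorem 9, because $B=C^T$ and
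$$
\|L_{k+1}\|_F\le\|\mathcal R(X_k)\|_F\le\|\mathcal R(0)\|_F=\sigma_q^2(C).
$$
The alternative assumptions given there, $BB^T\le C^TC$ and $\|L_{k+1}\|_F\le\sigma_p^2(B)$, hold as well.

The proof in [12] uses the inequality $z^*C^TCz\ge\sigma_q^2(C)$ for a unit vector $z\notin\operatorname{Ker}(C)$. This inequality fails when $z$ is close to the kernel. The derivation of the algorithm in [12] is not affected.

### 4.2. A safeguarded iteration

Let $\mathcal I_\infty$ consist of the odd indices and $\mathcal I_0$ of the even ones. For $w\in\mathbf{EK}_m$, membership in $\mathcal C$ amounts to at most $2m$ linear inequalities. By the remark after Lemma 4, they depend only on the projected data. We use them to decide when the space may be expanded.

**Algorithm 1.** Set $w=0$. For $m=1,2,\dots$:

1. Compute the Galerkin approximation $\widetilde X$ to (3) on $\mathbf{EK}_m$, and set $w=\widetilde Xb$.
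2. If $w\notin\mathcal C$, return to step 1 with the same $m$.
3. If $\|\mathcal R(\widetilde X)\|_F<\mathrm{tol}\cdot\|b\|^2$, return $\widetilde X$.

**Proposition 10.** *Let $A=A^T<0$, $B=C^T=b\in\mathbb R^n\setminus\{0\}$ and $\mathrm{tol}>0$. All projected Lyapunov equations in Algorithm 1 have stable closed-loop matrices. Every iterate that reaches step 3 has a passive gain, and the algorithm terminates.*

*Proof.* At the start of stage $m$ we have $w\in\mathcal C\cap\mathbf{EK}_m$. The forms (8) restricted to $\mathbf{EK}_m$ are those of a shorter ladder. Proposition 5 applied to this ladder shows that $w$ stabilizes the projected system.

The repetitions of step 1 are exact Newton-Kleinman steps for the projected Riccati equation. By Kleinman's theorem [10, 11], they remain stabilizing for the projected system and converge to the Galerkin solution. By Lemmas 2 and 6, the gain of that solution satisfies all nontrivial inequalities (11) strictly. Hence step 3 is reached, and Proposition 5 gives passivity.

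Once $\mathbf{EK}_m$ is invariant under $A$, the iterates converge to the solution of (1), so the algorithm stops. ∎

## 5. Examples

We now show that none of the structural assumptions of Theorem 1 can simply be dropped.

Let $H=\operatorname{diag}(\theta_1,\dots,\theta_N)$ have distinct positive entries, and let $\hat b$ have no zero entry. Let $\varphi$ be a real polynomial of degree less than $N$ that vanishes at no $\theta_i$. By Lemma 2, the exact gain for the pair $(H,\hat b)$ is $\psi(H)\hat b$, where
$$
\psi(x)=\sum_j\frac{r_j}{x+t_j}\left(1-\frac{\varphi(-t_j)}{\varphi(x)}\prod_{i=1}^N\frac{\theta_i-x}{\theta_i+t_j}\right).\tag{14}
$$
The bracket vanishes at $x=-t_j$, so $\varphi\psi$ is a polynomial of degree less than $N$.

**Example 1 (rational Krylov subspaces).** Let $m\ge3$ be odd. Prescribe any shifts $s_2,\dots,s_m$ in the open right half-plane that are closed under conjugation. Take $N=m$ and $\varphi(x)=\prod_j(x+s_j)$.

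Replacing $(H,\hat b)$ by $(RH,\sqrt R\,\hat b)$ multiplies all $\theta_i$ and $t_j$ by $R$. At $x=0$ the product in (14) is unchanged, whereas $\varphi(-Rt_j)/\varphi(0)\to+\infty$ as $R\to\infty$. We may thus assume that $\psi(0)<0$.

Put $S=\operatorname{diag}(H,\varepsilon^3)$ and $b=[\hat b;\varepsilon]$. As $\varepsilon\to0$, the basis $S^j\varphi(S)^{-1}b$, $0\le j<m$, of $\mathbf K_m(\mathbf s)$ tends to a basis of $\mathbb R^m\times\{0\}$. Hence the Galerkin gain is $w=\psi_\varepsilon(S)b$ with $\psi_\varepsilon\to\psi$, and the residual tends to zero. However,
$$
\Lambda_w(0)=\psi_\varepsilon(\varepsilon^3)/\varepsilon+O(1)\to-\infty .
$$
Since $\Lambda_w(\infty)=0$, equation (2) gives a positive closed-loop eigenvalue for small $\varepsilon$.

**Example 2 (nonsymmetric $A$).** Take $N=6$ and $\varphi(x)=x^3$. By (14), $\psi(x)\sim cx^2$ at infinity with $c>0$. Let $F$ be the function in (7) for $(H,\hat b)$. As $F(\infty)=1$, we can fix $\omega>0$ such that $\zeta=\psi(i\omega)/F(-i\omega)$ has negative real part. Put
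$$
-A=S=\operatorname{diag}\left(H,\begin{bmatrix}\varepsilon^3&\omega\\-\omega&\varepsilon^3\end{bmatrix}\right),\qquad B=C^T=[\hat b;\varepsilon;0].
$$
Then $A<0$ is normal. As in Example 1, the Galerkin gain on $\mathbf{EK}_3$ is $w=\psi_\varepsilon(S)B$ with $\psi_\varepsilon\to\psi$. It follows that
$$
1+\Lambda_w(-i\omega+\varepsilon^2z)\to F(-i\omega)+\frac{\psi(i\omega)}{2z}
$$
locally uniformly for $z\ne0$. The limit vanishes at $z=-\zeta/2$, which lies in the right half-plane. By Hurwitz's theorem the closed loop is unstable for small $\varepsilon$.

**Example 3 (no collocation).** Let $S=S^T>0$ have order $2m+1$, with cyclic vector $C^T=b$. Put $B=b+\beta y$, where $0\neq y\perp\mathbf{EK}_m$. The Galerkin gain does not depend on $\beta$. It equals $w=\psi(S)b$, with $\psi$ given by (14) for the projected pair and $\varphi(x)=x^m$.

All terms of (14) contribute with the same sign to the coefficient of $x^{-m}$. Hence $S^{-1}w\notin\mathbf{EK}_m$, that is, $y^TS^{-1}w\ne0$. A suitable $\beta$ gives $\Lambda_w(0)<-1$, and the closed loop is unstable.

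**Example 4 (two inputs).** Let
$$H=\operatorname{diag}(1,2,\varepsilon^3),\qquad \hat b=[1;1;\varepsilon^2],\qquad y=[1;-1-\varepsilon^2;1],$$
so that $y\perp\hat b$. The exact gain is $\hat w=\phi(H)\hat b$ with the decreasing function $\phi(x)=\sum_jr_j/(x+t_j)$. Thus $y^T\hat w\ge\phi(1)-\phi(2)$.

This lower bound stays away from zero as $\varepsilon\to0$. Indeed, $\sum_jr_j\ge2$, and the $t_j$ are bounded because (5) and $Y_{ii}\ge0$ give $|\hat w_i|\le|\hat b_i|$. Moreover, $F(0)=(1+G(0)^2)^{1/2}$ is bounded and $y^TH^{-1}\hat b\to\infty$. We can therefore fix $\varepsilon$ so that the vector
$$y'=y-\frac{y^T\hat w}{F(0)}H^{-1}\hat b$$
satisfies $1+y^Ty'<0$. Put
$$
S=\begin{bmatrix}H&Hy\\y^TH&y^THy+\sigma\end{bmatrix},\qquad b=[\hat b;0],\qquad w=[\hat w;0].
$$
For $\sigma=0$ the matrix $S+wb^T$ has rank three, with right null vector $[y;-1]$ and left null vector $[y';-1]$. Its zero eigenvalue is simple, and for small $\sigma>0$ it moves to $\sigma/(1+y^Ty')+O(\sigma^2)<0$. Fix such a $\sigma$. Then $A=-S$ is negative definite and $A-wb^T$ is unstable.

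Finally, let $\hat b,\hat b'$ be a basis of $y^\perp$, and put $B=C^T=[\,b,\ \beta[\hat b';0]\,]$ with $\beta\ne0$. For $x\perp y$ we have $S^{-1}[x;0]=[H^{-1}x;0]$. Hence $\mathbf{EK}_1=\mathbb R^3\times\{0\}$, after deflation of one column. As $\beta\to0$, the Galerkin closed loop tends to $A-wb^T$, so it is unstable for small $\beta$.

## 6. Conclusions

For a symmetric negative definite matrix with one collocated input and output, Galerkin projection onto extended Krylov subspaces can be stopped at any step, and the feedback stabilizes the full system. The reason is the ladder structure of spaces whose poles lie at zero and infinity. Rational Krylov subspaces and intermediate Newton iterates do not share this guarantee, even when their residuals are small. For the Newton iteration it is restored by the linear test (11).

We have not bounded the number of inner steps of Algorithm 1, and we have not studied the test in floating-point arithmetic. It also remains open which further sets of poles give the conclusion of Theorem 1.

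## Appendix. Proof of Theorem 9

**The data.** Let $\Sigma=\operatorname{diag}(1,2,3)$. For a unit vector $a\in\mathbb R^3$ define
$$
U(z)=\sum_{j=1}^3\frac{a_j^2}{1+z/j},\qquad\Psi(z)=\frac{z^3}{(z+1)(z+2)(z+3)}+\frac9{19}U(z).
$$
For $a=[1;0;0]$ the numerator of $\Psi$ is proportional to $19z^3+9z^2+45z+54$. Since $9\cdot45<19\cdot54$, the Routh-Hurwitz criterion gives a zero with positive real part. Fix a nearby unit vector $a$ without zero entries for which $\Psi$ still has such a zero. Put
$$
D=\operatorname{diag}(1,2,\delta^7),\qquad e=[\delta;\delta;\delta^3],\qquad g=e^TD^{-1}e\sim1/\delta,
$$
$$
S=\operatorname{diag}(D,\,3,\,\varepsilon^7\Sigma),\qquad b=[e;\ \varepsilon;\ \varepsilon^5\Sigma a].
$$
We take $\delta$ small, and then $\varepsilon$ small depending on $\delta$. The block $D$ will determine the decisions of the algorithm, and the last block will carry the instability.

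**Step 1: a model problem.** Run the iteration for $(D,e)$ on the spaces $\mathcal L_{m,0}(D,e)$, $m=1,2,3$. We mark its quantities by $\circ$, and let $\delta\to0$ in this step.

For $m=1$ we have $\widetilde X^\circ=ee^T/(2\theta)$ with $\theta=e^TDe/\|e\|^2\to3/2$. The residual $L_1^\circ$ is orthogonal to $ee^T$, and $\|L_1^\circ\|_F^2/\|e\|^4\to1/18$. So the step is accepted with $\eta_0=1/3$. The squared norm of (4), divided by $\|e\|^4$, tends coefficientwise to $(1-\lambda)^2+\lambda^2/18$. Therefore
$$
\lambda_0^\circ\to\tfrac{18}{19},\qquad \frac{\|\mathcal R(X_1^\circ)\|_F}{\|e\|^2}\to\frac1{\sqrt{19}}>\frac15,\qquad X_1^\circ e=\alpha^\circ e\quad\text{with }0<\alpha^\circ=O(\delta^2).
$$

The exact solution of the next equation (3) is positive definite, since $e$ is cyclic for $D+\alpha^\circ ee^T$. Hence its Galerkin residual is nonzero for $m=2$. It is zero for $m=3$. Choose $\eta_1=\eta_1(\delta)\in(0,1/2)$ so that the acceptance test fails at $m=2$.

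For $m=3$, equation (6) is a linear system for $\widetilde w^\circ$ with the symmetric matrix
$$\operatorname{diag}(F(\theta_i))+\alpha^\circ\Big[\frac{e_ie_j}{\theta_i+\theta_j}\Big]\ge I.$$
Its right-hand side has entries $\alpha^\circ e_i(F(\theta_i)-1)+e_iG(\theta_i)=O(\delta^2)$. So the last term of (4) is $O(\delta^4)$, and
$$
\lambda_1^\circ\to1,\qquad\|\mathcal R(X_2^\circ)\|_F/\|e\|^2=O(\delta^2).
$$
For small $\delta$ both line search polynomials are strictly convex on $[0,2]$. Their minimizers thus depend continuously on their coefficients.

**Step 2: the Ritz data.** In Steps 2–5, $\delta$ is fixed and $\varepsilon\to0$. We have $S^jb\to[D^je;0;0]$ for $j\ge0$, and $\varepsilon^{7j-5}S^{-j}b\to[0;0;\Sigma^{1-j}a]$ for $j\ge1$. Also $S\to\operatorname{diag}(D,3,0)$.

Let $m\le3$. It follows that $m$ Ritz pairs of $S$ on $\mathbf{EK}_m$ converge to those of the model problem; we call them *fast*. The other $m$ Ritz values tend to zero and are at least $\varepsilon^7$; we call them *slow*.

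For $0\le j\le m$ we have
$$
S^{-j}b=VH^{-j}\hat b,\tag{15}
$$
because these vectors lie in $\mathbf{EK}_m$. Put $v_i=\hat b_i/\theta_i$ and $g_i=\hat b_i^2/\theta_i$. Then $\sum_ig_i=b^TS^{-1}b\to g$.

For slow indices put $\pi_i=\varepsilon^4v_i^2$ and $\xi_i=\varepsilon^7/\theta_i\in(0,1]$. By (15),
$$
\sum_{i\text{ slow}}\pi_i\xi_i^{\,j}\to a^T\Sigma^{-j}a\qquad(0\le j\le2m-2).\tag{16}
$$
The $m\times m$ Hankel determinant of the left-hand sides is $\prod_i\pi_i\prod_{i<j}(\xi_i-\xi_j)^2$, and its limit is positive. Since $\sum_i\pi_i\to1$, each $\pi_i\asymp1$. Hence $v_i\asymp\varepsilon^{-2}$ and $\hat b_i=g_i/v_i=O(\varepsilon^2)$ for slow $i$.

**Step 3: one Newton step.** For a gain $w\in\mathbf{EK}_m$ put $l_i=w_iv_i$ and $\widetilde l_i=\widetilde w_iv_i$, in Ritz coordinates. Then $F(s)=1+\sum_il_i\theta_i/(s+\theta_i)$, and (6) becomes
$$
\widetilde l_iF(\theta_i)+l_i\widetilde F(\theta_i)=l_iF(\theta_i)+g_iG(\theta_i).\tag{17}
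$$
Suppose that the $l_i$ are nonnegative and bounded, and that $w\to[w^\circ;0;0]$. As a system for $\widetilde l$, (17) has a bounded right-hand side and the bounded matrix
$$\operatorname{diag}(F(\theta_i))+\Big[\frac{l_i\theta_j}{\theta_i+\theta_j}\Big].$$
The second summand is a diagonally scaled positive semidefinite Cauchy matrix, so its principal minors are nonnegative. The determinant is therefore at least $\prod_iF(\theta_i)\ge1$, and $\widetilde l$ is bounded.

Consequently $w_i,\widetilde w_i=O(\varepsilon^2)$ for slow $i$. The fast equations tend to those of the model problem, so $\widetilde w\to[\widetilde w^\circ;0;0]$.

With Ritz vectors $y_i$, we have $S\widetilde X=\sum_{i,j}Y_{ij}Sy_iy_j^T$ and $\|Sy_i\|\le\sqrt{3\theta_i}$. By (5), a term with one slow index is $O(\varepsilon^2)$. A term with two slow indices is $O(\varepsilon^4\theta_i^{-1/2})=O(\varepsilon^{1/2})$. Thus $S\widetilde X\to\operatorname{diag}(D\widetilde X^\circ,0)$. All residuals depend on the iterates only through $SX$ and $Xb$, so they converge to those of the model problem.

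We record one more consequence. Let $I$ be a set of indices that contains the fast ones, with $\theta_j/\theta_i\to0$ for $i\in I$ and $j\notin I$. Write $l_I,\widetilde l_I,g_I$ for the sums over $I$. Summing (17) over $I$ and using $\frac{\theta_i}{\theta_i+\theta_j}+\frac{\theta_j}{\theta_i+\theta_j}=1$, we obtain
$$
\widetilde l_I=\frac{l_I^2+g_I^2}{2(1+l_I)}+o(1).\tag{18}
$$
Below we abbreviate $\mathcal N(x)=(x^2+g^2)/(2+2x)$.

**Step 4: the run of the algorithm.** Apply Step 3 with $m=1$ and $w=0$. The step is accepted and $\lambda_0\to\lambda_0^\circ$. Write $X_1b=\alpha b+\beta S^{-1}b$. Then $\alpha\to\alpha^\circ$. Formula (18) with all indices gives $b^TS^{-1}X_1b\to\lambda_0^\circ g^2/2$. Hence, with $x_0=\alpha^\circ g$,
$$
\beta\varepsilon^{-4}\to\beta^\circ:=\lambda_0^\circ g^2/2-x_0,
$$
which is positive when $\delta$ is small.

For $w=X_1b$ and $m=2,3$, the numbers $l_i=\alpha g_i+\beta v_i^2$ are therefore nonnegative and bounded, and Step 3 applies again. For small $\varepsilon$ the algorithm does not stop at $X_1$, rejects $m=2$, and accepts $m=3$ with $\lambda_1\to\lambda_1^\circ$. By Step 1 it then stops, provided $\delta$ is small.

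**Step 5: the slow modes for $m=3$.** Let $\sigma_i$ and $b_i$ be the diagonal entries of $S$ and the entries of $b$. The hyperplane $\mathbf{EK}_3$ has a normal vector with entries
$$
n_i=\frac{\sigma_i^3}{b_i\prod_{j\ne i}(\sigma_i-\sigma_j)},
$$
because divided differences of order six annihilate polynomials of degree at most five. In the three blocks, $n_i\asymp1$, $\varepsilon^{-1}$ and $\varepsilon^2$, respectively.

The Ritz values are the zeros of $\sum_in_i^2/(\sigma_i-\theta)$, and they interlace the $\sigma_i$. So the slow ones satisfy $\theta_1<\theta_2<3\varepsilon^7<\theta_3$. Since $\theta_3\to0$, the secular equation gives $\varepsilon^4/(\theta_3-3\varepsilon^7)\asymp\varepsilon^{-2}$. Thus $\theta_3\asymp\varepsilon^6$ and $\xi_3\to0$.

By (16), the pairs $(\xi_i,\pi_i)$ converge to the unique three-point Gauss-Radau rule with node $0$ for the measure with masses $a_j^2$ at the points $1/j$. From now on $\xi_i,\pi_i$ denote these limits. They do not depend on $\delta$, and $\xi_1,\xi_2,\pi_3>0$. The function
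$$\widehat U(z)=\sum_{i=1}^3\frac{\pi_i}{1+z\xi_i}$$
satisfies $\widehat U(z)=U(z)+O(z^3)$ at $z=0$.

The fast $g_i$ sum to $g+o(1)$, so the slow $g_i$ tend to zero. The fast $l_i$ sum to $x_0+o(1)$, and $l_i\to\beta^\circ\pi_i$ for $i=1,2,3$. Let $x_1=x_0+\beta^\circ\pi_3$. By (18), the sum of the fast $\widetilde l_i$ tends to $\mathcal N(x_0)$, and this sum plus $\widetilde l_3$ tends to $\mathcal N(x_1)$. The limiting equations (17) for $i=1,2$ are nonsingular by the determinant argument of Step 3, so $\widetilde l_i-l_i/2$ has a limit $\chi_i$. We obtain
$$
F(\varepsilon^7z)\to F_0(z):=1+x_0+\beta^\circ\widehat U(z),
$$
$$
\widetilde F(\varepsilon^7z)\to\widetilde F_0(z):=\frac{F_0(z)}2+\chi_0+\sum_{j=1}^2\frac{\chi_j}{1+z\xi_j},\qquad\chi_0=\frac{1+g^2}{2(1+x_1)},
$$
where
$$
\chi_iF_0(1/\xi_i)+\beta^\circ\pi_i\sum_{j=1}^2\frac{\xi_i\chi_j}{\xi_i+\xi_j}=-\beta^\circ\pi_i\chi_0\qquad(i=1,2).\tag{19}
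$$

Now let $\Lambda$ be the loop function of $X_2b$ for the full system. The function $1+\Lambda(\varepsilon^7z)$ splits into two parts. The constant $1$ and the first four coordinates give a part that tends, locally uniformly in $z$, to
$$
c_\delta=1+(1-\lambda_1^\circ)x_0+\lambda_1^\circ\mathcal N(x_0).
$$
The last three coordinates give a linear combination of the functions $1/(z+j)$, $j=1,2,3$.

By (15), $1+\Lambda$ and $(1-\lambda_1)F+\lambda_1\widetilde F$ have the same Taylor polynomial of degree two at the origin. This determines the three coefficients through a fixed nonsingular Vandermonde system. Hence $1+\Lambda(\varepsilon^7z)$ converges, locally uniformly for $\operatorname{Re}z>0$, to the unique function
$$\Psi_\delta(z)=c_\delta+\sum_{j=1}^3\frac{\varrho_j}{z+j}$$
that agrees to second order at $0$ with $f_\delta=(1-\lambda_1^\circ)F_0+\lambda_1^\circ\widetilde F_0$.

**Step 6: instability.** Let $\delta\to0$. Then $x_0\to0$, $g\to\infty$ and $2\beta^\circ/g^2\to18/19$, so $\chi_0=O(1)$. After division by $\beta^\circ$, system (19) has bounded coefficients and determinant at least $\pi_3^2$. Hence $\chi_1,\chi_2=O(1)$. It follows that
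$$
2c_\delta/g^2\to1,\qquad 2f_\delta/g^2\to\tfrac9{19}\widehat U .
$$
The function $\Psi$ has the form $1+\sum_j\varrho_j/(z+j)$ and agrees with $\frac9{19}\widehat U$ to second order at $0$. Therefore $2\Psi_\delta/g^2\to\Psi$.

By Hurwitz's theorem, $\Psi_\delta$ has a zero in the open right half-plane for small $\delta$. Fix such a $\delta$. By the same theorem, $1+\Lambda$ has such a zero for small $\varepsilon$. By (2), this zero is an eigenvalue of $A-X_2BB^T$. ∎
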